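# Randomized Smoothing and the Amenability of Gauge Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A topological group is amenable when it carries smoothing distributions that make every bounded uniformly continuous function almost insensitive to any given translation. Carey and Grundling raised the question whether the gauge groups $C(X,K)$ and $C^\infty(X,K)$, with $K$ a compact Lie group, are amenable in their natural topologies. Our first step resembles the analysis of randomized smoothing by Kumar, Levine, Goldstein and Feizi, which reduces high-dimensional noise to a single sum of i.i.d. variables. For gauge groups, this sum is a random walk on frequencies. Its square-root growth shows that the smooth loop group $C^\infty(S^1,K)$ is amenable. Its transience shows that the same noise fails in dimension $d\ge3$. We then construct a different noise, whose guarantee does not depend on the number of pixels, and prove that $C(X,K)$ is amenable for every compact space $X$. This settles the question for continuous gauge groups in all dimensions and for smooth ones in dimension one.

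## 1 Introduction

Let $X$ be a compact manifold and $K$ a compact Lie group, such as $SU(2)$. The maps from $X$ to $K$ form a group under pointwise multiplication, called a *gauge group*. If this group is amenable, every strongly continuous action of it on a unital $C^*$-algebra has an invariant state. This motivated Carey & Grundling (2004) to study the amenability of $C(X,K)$ and $C^\infty(X,K)$ for $K=U(m)$ and $SU(m)$. They proved it for a weak topology and left the natural topologies open. These groups are not locally compact and, for $m\ge2$, contain free subgroups.

The closest earlier results concern one-dimensional $X$. Malliavin & Malliavin (1992) showed that Wiener measures of growing variance are asymptotically invariant, which makes the groups of continuous paths and loops amenable. Pestov (2020; 2023) treated paths and loops of Sobolev class $H^1$, proving first skew-amenability and then amenability, and drew attention to the remaining cases. Amenability of $C(X,U(m))$ for all $X$ is also predicted by a conjecture of Alekseev, Schmidt & Thom (2023) on unitary groups of $C^*$-algebras.

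Almost invariant noise is also the subject of *randomized smoothing*. Kumar et al. (2020) bound the invariance of i.i.d. noise by following the sum of its coordinates. The sum of $n$ coordinates fluctuates by only $\sqrt n$, so a half-space detects a small coherent shift. They also compute the overlap of a uniform box with its translate, which shows that the width of the box must grow with its dimension.

Similar computations arise for gauge groups, and Theorem 3 follows their half-space argument. A map $X\to K$ plays the role of an image, and a gauge transformation that of an attack. We prove the following, where $\mathbb T=\mathbb R/2\pi\mathbb Z$:

1. The smooth loop group $C^\infty(\mathbb T,K)$ is amenable. The invariant mean comes from products of i.i.d. gauge transformations. See Theorem 2.
2. On $C^\infty(\mathbb T^d,K)$ with $d\ge3$ and $K$ simple, a linear statistic detects shifts of this noise, however many factors are used. See Theorem 3.
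3. For **every** compact Hausdorff space $X$ and every compact Lie group $K$, the group $C(X,K)$ is amenable in the uniform topology. See Theorem 4.

The first two results rest on a reduction to a sum (Lemma 1). The third uses uniform boxes, and confines the dimension-dependent cost to topological charges, where arbitrarily wide boxes are harmless. We know of no earlier proof of the first result, or of the third even for $C([0,1]^2,SU(2))$, although the latest work on the question known to us dates from 2023. We do not decide whether $C^\infty(X,K)$ is amenable when $\dim X\ge2$.

Several other ideas are borrowed. Obtaining invariance from sublinear entropy is the entropy criterion for random walks (Kaimanovich & Vershik, 1983). Matte Bon (2014) combines it with a diffusive bound for topological full groups. Transience plays a related role in Juschenko & de la Salle (2015). The importance of connected supports for $L^\infty$ transport is known from Jylhä & Rajala (2016).

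## 2 Preliminaries and Notation

For a topological group $G$ with identity $e$, let $\mathrm{RUC}(G)$ be the space of bounded functions $\varphi:G\to\mathbb R$ such that
$$\sup_u|\varphi(vu)-\varphi(u)|\to0\quad\text{as }v\to e.$$
Write $\varphi_g(u)=\varphi(gu)$. A *mean* is a positive linear functional $M$ with $M(1)=1$. The group is *amenable* if some mean on $\mathrm{RUC}(G)$ satisfies $M(\varphi_g)=M(\varphi)$ for all $g$ and $\varphi$. The set of means is weak\* compact.

Abelian groups and locally finite groups are amenable. Amenability is preserved by extensions, by directed unions and by continuous homomorphisms with dense image (Grigorchuk & de la Harpe, 2017).

These facts reduce our amenability theorems to connected semisimple $K$. Indeed, let $K_0$ be the identity component of $K$. Then $K'=[K_0,K_0]$ is compact, connected and semisimple. In the chain of closed normal subgroups
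$$C(X,K')\subseteq C(X,K_0)\subseteq C(X,K),$$
the first quotient is abelian. The second embeds in a power of the finite group $K/K_0$, so it is locally finite. The same holds for smooth maps. **In all proofs, $K$ is therefore connected and semisimple.** In particular, $\pi_1(K)$ is finite. We denote its Lie algebra by $\mathfrak k$ and fix an invariant inner product on it.

Let $F\subset C^\infty(\mathbb T^d,K)$ be a finite set containing $e$, and put $g^\tau(x)=g(x+\tau)$. The *i.i.d. smoothing noise* generated by $F$ is
$$w_n=c_0\,g_1^{\tau_1}\,c_1\,g_2^{\tau_2}\cdots g_n^{\tau_n}\,c_n. \tag{1}$$
Here $g_i\in F$, $\tau_i\in\mathbb T^d$ and the constants $c_i\in K$ are all independent and uniformly distributed. The law of $w_n$ is invariant under translations of $\mathbb T^d$. A product of independent copies of $w_a$ and $w_b$ has the law of $w_{a+b}$.

Matrices carry the Hilbert–Schmidt norm, and $\mathbb T^d$ has total measure one. We write
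$$\|f\|_s^2=\sum_{\xi\in\mathbb Z^d}(1+|\xi|^2)^s|\hat f(\xi)|^2 .$$
The following lemma reduces the noise to a sum of i.i.d. variables.

**Lemma 1.** *Let $R$ be an irreducible unitary representation of $K$ on $\mathbb C^m$. Then*
$$p(\xi)=\frac1{m|F|}\sum_{g\in F}\big|\widehat{R(g)}(\xi)\big|^2$$
*is a probability distribution on $\mathbb Z^d$ with mean zero and finite moments of all orders. For $f\in L^2(\mathbb T^d,\mathbb C^m)$ and independent uniform $g,\tau,c$,*
$$\mathbb E\big|\widehat{R(g^\tau c)f}(\xi)\big|^2=\sum_\eta p(\xi-\eta)|\hat f(\eta)|^2 .$$

All lemmas are proved in the appendices.

## 3 I.i.d. Smoothing on the Circle

We first take $d=1$.

**Theorem 2.** *For every compact Lie group $K$, the group $G=C^\infty(\mathbb T,K)$ is amenable in the $C^\infty$ topology. If $K$ is connected and semisimple, the noise (1) satisfies*
$$\mathbb E\varphi(gw_n)-\mathbb E\varphi(w_n)\to0\qquad\text{for all }g\in F,\ \varphi\in \mathrm{RUC}(G). \tag{2}$$

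*Proof.* The noise contains $n$ independent choices but occupies only about $\sqrt n$ frequencies. We show that it must therefore forget one of the choices.

Embed $K$ in a unitary group by a finite sum of irreducible representations. Fix an integer $s\ge1$. Constants $C$ may depend on $K,F,s$, but not on $n$. We have $\|uv\|_s\le C\|u\|_s\|v\|_s$ for matrix-valued functions, and $\|u^{-1}\|_s=\|u\|_s$ for $u\in G$.

Apply Lemma 1 repeatedly to the columns of an irreducible block. This gives
$$\mathbb E\big|\widehat{R(w_j)}(\xi)\big|^2=m\,\mathbb P(S_j=\xi),$$
where $S_j$ is a sum of $j$ independent variables with law $p$. They are centered and have all moments. Hence, for every integer $t\ge1$,
$$\mathbb E\|w_j\|_t^2\le C_t\,n^t\qquad(0\le j\le n). \tag{3}$$

Put $L=\lceil n^{3/4}\rceil$, and let $u_{>L}$ be the part of $u$ with frequencies $|\xi|>L$. Call $u$ *good* if $\|u\|_s\le n^s$ and $\|u_{>L}\|_s\le n^{-4s}$. By (3) with $t=21s$,
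$$\mathbb E\|(w_n)_{>L}\|_s^2\le CL^{-40s}n^{21s}\le Cn^{-9s}.$$
By Markov's inequality, $w_n$ is good with probability at least $1-Cn^{-s}$.

Let $Q(u)$ list the entries of $\hat u(\xi)$ for $|\xi|\le L$, with real and imaginary parts rounded down to multiples of $n^{-6s}$. These entries have modulus at most one, so $Q$ takes at most $\exp(Cn^{3/4}\log n)$ values. Moreover,
$$x,y\text{ good and }Q(x)=Q(y)\quad\Longrightarrow\quad\|x-y\|_s\le Cn^{-4s}. \tag{4}$$

Reveal the variables in (1) in the order $c_0,\tau_1,g_1,c_1,\tau_2,g_2,\dots$, and let $\mathcal F_j$ be generated by those preceding $g_j$. The chain rule for mutual information gives
$$\sum_{j=1}^n I\big(g_j;Q(w_n)\mid\mathcal F_j\big)\le H(Q(w_n))\le Cn^{3/4}\log n .$$
Choose $j$ whose term is at most $\eta_n=Cn^{-1/4}\log n$, and write
$$w_n=P\,g_j^{\tau}\,W,\qquad P=w_{j-1},\quad\tau=\tau_j .$$
Then $P$ and $\tau$ are $\mathcal F_j$-measurable. The factor $W$ has the law of $w_{n-j}$ and is independent of $\mathcal F_j$ and $g_j$ jointly.

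For $g\in F$, let $q_g$ be the law of $Q(Pg^\tau W)$ given $\mathcal F_j$, and let $\bar q$ be the average of these laws. The chosen term equals $|F|^{-1}\sum_g\mathbb E\,\mathrm{KL}(q_g\|\bar q)$. Pinsker's inequality and the triangle inequality give
$$\mathbb E\,\mathrm{TV}(q_g,q_e)\le\sqrt{2|F|\eta_n}\to0 .$$

Fix $g\in F$. Given $\mathcal F_j$, we can thus couple two copies $W,W'$ of $w_{n-j}$ so that
$$x=Pg^\tau W\quad\text{and}\quad y=PW'$$
satisfy $Q(x)=Q(y)$ with overall probability $1-o(1)$. Each of $x,y$ has the law of $w_n$ conditioned on an event of probability $1/|F|$, so both are good with probability $1-o(1)$. By (3), also $\|P\|_s\le n^s$ with probability $1-o(1)$. On these events, (4) yields
$$\|g^\tau WW'^{-1}-e\|_s=\|P^{-1}(x-y)y^{-1}P\|_s\le Cn^{-s}.$$

Translate $W$ and $W'$ by $-\tau$, which preserves their conditional laws. Then multiply both on the right by the same independent copy of $w_j$. We obtain two copies $u,u'$ of $w_n$ such that, with probability $1-o(1)$,
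$$gu=vu'\quad\text{with}\quad\|v-e\|_s\le Cn^{-s}.$$
The sets $\{\|v-e\|_s<\varepsilon\}$ form a neighborhood base at $e$, and $s$ was arbitrary. This proves (2).

A cluster point of the laws of $w_n$ is a mean invariant under $F$. A cluster point of such means, as $F$ increases, is invariant under $G$. ∎

By density of smooth loops, $C^r(\mathbb T,K)$ is amenable for every integer $r\ge0$. Restriction to an interval gives the same conclusions for path groups.

## 4 I.i.d. Smoothing in Higher Dimensions

The count above would give about $n^{d/2}$ frequencies on $\mathbb T^d$. For $d\ge3$, the conclusion (2) itself fails. The proof follows the half-space argument of Kumar et al. (2020, Theorem 1).

Let $K$ be connected with simple Lie algebra. Choose $0\ne B\in\mathfrak k$ with $\exp(2\pi B)=e$, and put $h_i(x)=\exp(x_iB)$.

**Theorem 3.** *Let $d\ge3$, and suppose that $F$ contains $e,h_1,\dots,h_d$. There are $\varphi\in\mathrm{RUC}(C^\infty(\mathbb T^d,K))$ and $\kappa>0$ such that*
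$$\mathbb E\varphi(w_n)-\mathbb E\varphi(h_1w_n)\ge\kappa\qquad\text{for all }n.$$

*Proof.* Put $A_u=(\partial_1u)u^{-1}$, so that $A_{vu}=\mathrm{Ad}_vA_u+A_v$. Apply Lemma 1 to the complexified adjoint representation, which is irreducible. Define
$$a_n(\xi)=\mathbb E|\widehat{A_{w_n}}(\xi)|^2,\qquad b(\xi)=\frac1{|F|}\sum_{g\in F}|\widehat{A_g}(\xi)|^2 .$$
Since $\mathbb E\,\mathrm{Ad}_c=0$, cross terms vanish, and $a_{n+1}=p*a_n+b$ with $a_0=0$.

As $\mathrm{ad}\,B\neq0$, the support of $p$ contains a nonzero multiple of every coordinate vector. A random walk on $\mathbb Z^d$ whose steps span at least three dimensions is transient (Spitzer, 1976). Its Green function is largest at the origin, so
$$a_n(\xi)\le\Big(\sum_{l\ge0}p^{*l}(0)\Big)\sum_\eta b(\eta)<\infty$$
uniformly in $n$ and $\xi$. Fix an integer $s>d/2$. Then $\mathbb E\|A_{w_n}\|_{-s}^2$ is bounded. Chebyshev's inequality gives $T>0$ such that
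$$\mathbb P(\|A_{w_n}\|_{-s}\le T)\ge3/4\qquad\text{for all }n .$$

Now consider the linear statistic
$$S(u)=\int\big\langle A_u(x),B/|B|\big\rangle\,dx .$$
It satisfies $|S(u)|\le\|A_u\|_{-s}$ and $S(h_1u)=S(u)+|B|$. Choose an integer $J\ge3T/|B|$. If $\|A_u\|_{-s}\le T$, then $h_1^Ju$ lies in the half-space $\{S\ge2T\}$.

Let $\chi$ be continuous with values in $[0,1]$, equal to $1$ on $[0,T]$ and to $0$ on $[2T,\infty)$. For $\psi(u)=\chi(\|A_u\|_{-s})$ we get
$$\mathbb E\psi(w_n)\ge3/4,\qquad\mathbb E\psi(h_1^Jw_n)\le1/4 .$$
We have $\|A_{vu}-A_u\|_{-s}\le\varepsilon(v)(1+\|A_u\|_{-s})$, where $\varepsilon(v)\to0$ as $v\to e$. Since $\psi$ is a bounded uniformly continuous function of $\log(1+\|A_u\|_{-s})$, it lies in $\mathrm{RUC}$. Take
$$\varphi(u)=\frac1J\sum_{i=0}^{J-1}\psi(h_1^iu).$$
Telescoping gives the theorem with $\kappa=1/(2J)$. ∎

## 5 Uniform Smoothing

We now turn to continuous maps in arbitrary dimension.

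**Theorem 4.** *For every compact Hausdorff space $X$ and every compact Lie group $K$, the group $C(X,K)$ is amenable in the topology of uniform convergence.*

We triangulate $X$ finely, put independent uniform elements of $K$ at the vertices, and fill in the simplices at random. The vertex noise is exactly invariant. Small changes in the laws of the fillings could add up in total variation, as they do in Kumar et al. (2020). We therefore couple the fillings so that each one moves only slightly, with probability one. The homotopy classes of the fillings are discrete and cannot be moved slightly, so we smooth them over very wide boxes.

*Proof.* We may assume that $X$ is a finite simplicial complex. Indeed, a finite set $F\subset C(X,K)$ defines a map $X\to K^F$. The induced continuous homomorphism $C(K^F,K)\to C(X,K)$ has $F$ in its image. These images form a directed family with union $C(X,K)$, and the manifold $K^F$ can be triangulated.

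**Metrics.** Let $\rho$ denote the bi-invariant Riemannian distance on $K$, and also the supremum distance between $K$-valued maps. Fix $r_0>0$ smaller than the injectivity radius. For probability measures $\mu,\nu$, let $W_\infty(\mu,\nu)$ be the infimum of those $\varepsilon$ for which some coupling is almost surely within distance $\varepsilon$.

Call a metric space *tame* if there is $r>0$ with the following property. For every $\varepsilon>0$ there is $M$ such that every subset of diameter at most $r$ is covered by $M$ sets of diameter at most $\varepsilon$.

For $k\ge1$, let $\Delta^k$ be the standard simplex and $E_k=C(\Delta^k,K)$. Let $N_k$ be the closed normal subgroup of maps that equal $e$ on $\partial\Delta^k$ and are null-homotopic relative to the boundary. A coset $y=[f]\in E_k/N_k$ is a homotopy class of fillings of a boundary map $\partial y$. We give $E_k/N_k$ the quotient metric.

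Suppose that $\rho([f],y)<r_0$. Then $y$ contains a map $f\exp\zeta$ with $\sup|\zeta|<r_0$. Let $\zeta^\circ$ agree with $\zeta$ on the boundary, vanish at the barycenter, and be linear on the segments between them. Define
$$\ell_f(y)=f\exp\zeta^\circ .$$
The linear homotopy from $\zeta$ to $\zeta^\circ$ shows that $\ell_f(y)\in y$. The map $\ell_f(y)$ depends only on $f$ and $\partial y$. It is $C_0$-Lipschitz in $y$, where $C_0\ge1$ depends only on $K$ and $r_0$. Since $\rho(f,\ell_f(y))=\rho(\partial[f],\partial y)$, we also have
$$\rho(y,y')=\rho(\partial y,\partial y')\qquad\text{whenever }\rho(y,y')<r_0. \tag{5}$$

**Random fillings.** The following lemma supplies the noise on one simplex.

**Lemma 5.** *Let $Y\subseteq E_k/N_k$ be tame and invariant under left multiplication by constants. There are probability measures $\nu_y$, $y\in Y$, each supported on a compact subset of the coset $y$, such that:*

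1. *$\nu_{cy}=c\,\nu_y$ for every $c\in K$;*
2. *$y\mapsto\nu_y$ is uniformly continuous for $W_\infty$;*
3. *$\bigcup_{y\in Y}\operatorname{supp}\nu_y$ is tame.*

We apply it recursively, starting with $\mathcal S_0=K$. Given a tame $K$-invariant set $\mathcal S_{k-1}$, let $Y_k$ consist of all $y\in E_k/N_k$ such that $\partial y$ restricts to an element of $\mathcal S_{k-1}$ on every facet. Facets are identified with $\Delta^{k-1}$ by the order of their vertices.

The set $Y_k$ is $K$-invariant. It is also tame: given a subset of small diameter, cover its restrictions to each of the $k+1$ facets by $M$ small sets, and use (5) to obtain a cover by $M^{k+1}$ small sets. Apply Lemma 5 to $Y_k$, and let $\mathcal S_k$ be the union of the supports. This set is tame and $K$-invariant.

These measures are now fixed. They do not depend on $X$ or on its triangulation.

**Smoothing operators.** Let $d=\dim X$ and $G=C(X,K)$. Fix a triangulation and order its vertices, thereby identifying each $k$-simplex with $\Delta^k$. Let $X_k$ be the $k$-skeleton, and let $G_k$ be the group of restrictions to $X_k$ of elements of $G$. By the homotopy extension property, a map homotopic to an element of $G_k$ belongs to $G_k$.

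Let $Z_k\subseteq G_k$ consist of the maps whose restriction to every $j$-simplex lies in $\mathcal S_j$, for all $j\le k$. As $K$ is connected, $Z_0=G_0=K^{X_0}$.

Fix $k\ge1$ and a bounded uniformly continuous function $\varphi$ on $Z_k$. Suppose that $w\in G_k$ restricts to an element of $Z_{k-1}$. Independently on each $k$-simplex $\sigma$, replace $w|_\sigma$ by a sample from $\nu_{[w|_\sigma]}$. The resulting map $w^*$ is homotopic to $w$ and therefore lies in $Z_k$. Put
$$\tilde\varphi(w)=\mathbb E\varphi(w^*).$$

Next we smooth the homotopy classes. Let $H_k=\{h\in G_k:h=e\text{ on }X_{k-1}\}$. Taking the class of $h$ on every $k$-simplex gives a homomorphism from $H_k$ to a finite power of $\pi_k(K)$. Its image $\Lambda_k$ is a finitely generated abelian group, because $\pi_k(K)$ is one (Serre, 1951). For $z\in\Lambda_k$, choose a preimage $h_z\in H_k$. The value $\tilde\varphi(wh_z)$ does not depend on this choice.

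Write $\Lambda_k=\mathbb Z^D\times\Phi$ with $\Phi$ finite, and take the uniform distribution on $\{-b,\dots,b\}^D\times\Phi$. As in Kumar et al. (2020, Theorem 4), its total variation distance from its translate by $z$ is
$$1-\prod_{i=1}^D\Big(1-\frac{|z_i|}{2b+1}\Big)_+ .$$
The necessary width grows with $D$. Here this costs nothing, because right multiplication by $h_z$ is an isometry for every $z$. Let $b\to\infty$, and take a cluster point $\mathfrak m_k$ of these distributions. It is an invariant mean on all bounded functions on $\Lambda_k$.

For $u\in Z_{k-1}$, choose an extension $w\in G_k$ and define
$$T_k\varphi(u)=\mathfrak m_k\big(z\mapsto\tilde\varphi(wh_z)\big). \tag{6}$$
Two extensions differ by a right factor in $H_k$, so (6) does not depend on $w$. The operator $T_k$ is linear and positive, and it preserves constants.

**A guarantee independent of the triangulation.** Fix $g\in G$ and $\theta>0$. For functions $\varphi,\psi$ on $Z_k$, write $\varphi\sim_\varepsilon\psi$ if
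$$|\varphi(u)-\psi(u')|\le\theta\quad\text{for all }u,u'\in Z_k\text{ with }\rho(gu,u')\le\varepsilon .$$
Given $\varepsilon>0$, use Lemma 5 to choose $0<\varepsilon'<\min(r_0,\varepsilon/2)$ such that, on $Y_k$,
$$\rho(y,y')\le2\varepsilon'\quad\Longrightarrow\quad W_\infty(\nu_y,\nu_{y'})<\varepsilon/2 .$$
The number $\varepsilon'$ depends only on $\varepsilon$, $k$ and $K$. Suppose that $g$ oscillates by at most $\varepsilon'$ on every simplex. We claim that, for bounded uniformly continuous $\varphi,\psi$,
$$\varphi\sim_\varepsilon\psi\quad\Longrightarrow\quad T_k\varphi\sim_{\varepsilon'}T_k\psi. \tag{7}$$

Let $u,u'\in Z_{k-1}$ satisfy $\rho(gu,u')\le\varepsilon'$. Write $u'=gu\exp\zeta$ with $\sup|\zeta|\le\varepsilon'$. Extend $\zeta$ continuously to $X$ with the same bound, by Tietze's theorem and radial truncation. If $w\in G_k$ extends $u$, then $w'=gw\exp\zeta\in G_k$ extends $u'$. By right invariance,
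$$\rho(gwh,w'h)\le\varepsilon'\qquad\text{for every }h\in H_k .$$

Fix $h$ and a $k$-simplex $\sigma$, and let $c$ be a value of $g$ on $\sigma$. The classes $y=[wh|_\sigma]$ and $y'=[w'h|_\sigma]$ lie in $Y_k$, and $\rho(cy,y')\le2\varepsilon'$. Since $\nu_{cy}=c\nu_y$, we can couple samples $f$ of $\nu_y$ and $f'$ of $\nu_{y'}$ so that $\rho(cf,f')\le\varepsilon/2$ almost surely. Then $\rho(gf,f')\le\varepsilon$ on $\sigma$.

Take the product of these couplings over all $\sigma$. Each bound holds with probability one, so the number of simplices plays no role:
$$\rho\big(g(wh)^*,(w'h)^*\big)\le\varepsilon\quad\text{almost surely}.$$
Hence $|\tilde\varphi(wh)-\tilde\psi(w'h)|\le\theta$ for every $h$. Applying $\mathfrak m_k$ proves (7).

Taking $g=e$ and $\psi=\varphi$ in (7) shows that $T_k\varphi$ is uniformly continuous. The operators can therefore be composed.

**The invariant mean.** Since $\rho$ is bi-invariant, $\mathrm{RUC}(G)$ consists of the bounded $\rho$-uniformly continuous functions. Define a mean on it by
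$$M(\varphi)=\int_{K^{X_0}}T_1\cdots T_d(\varphi|_{Z_d})(u)\,du,$$
where $du$ is Haar probability measure.

Fix $\varphi$, $g$ and $\theta$. Choose $\varepsilon_d$ so that $\varphi$ varies by at most $\theta$ between points of $G$ at distance at most $\varepsilon_d$. Then $\varphi_g\sim_{\varepsilon_d}\varphi$ on $Z_d$. Define successively $\varepsilon_{k-1}=(\varepsilon_k)'$. These positive numbers decrease and do not depend on the triangulation.

On every sufficiently fine subdivision, $g$ oscillates by at most $\varepsilon_0$ on each simplex. Apply (7) for $k=d,\dots,1$, and take $u'=gu$ in $Z_0$. This gives
$$\big|T_1\cdots T_d\varphi_g(u)-T_1\cdots T_d\varphi(gu)\big|\le\theta\qquad(u\in K^{X_0}).$$
By invariance of Haar measure, $|M(\varphi_g)-M(\varphi)|\le\theta$.

Thus any weak\* cluster point of the means attached to the iterated barycentric subdivisions of $X$ is invariant. ∎

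## 6 Conclusion

Continuous gauge groups $C(X,K)$ are amenable in every dimension, and so are smooth loop groups. Taking $K=U(m)$ shows that the unitary group of $C(X)\otimes M_m(\mathbb C)$ is amenable in norm. By the permanence properties, the same holds for unital inductive limits of finite direct sums of these algebras, with no restriction on the dimensions of the spaces.

The smooth case in dimension at least two is not settled here. Theorem 3 excludes the noise (1) for $d\ge3$, but not every noise. The construction of Section 5 does not apply either, since its couplings give no control of derivatives.

## References

- Alekseev, V., Schmidt, M., and Thom, A. Amenability for unitary groups of $C^*$-algebras. Preprint, 2023.
- Calder, A. and Siegel, J. On the width of homotopies. *Topology* 19, 1980.
- Carey, A. and Grundling, H. On the problem of the amenability of the gauge group. *Lett. Math. Phys.* 68, 2004.
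- Grigorchuk, R. and de la Harpe, P. Amenability and ergodic properties of topological groups: from Bogolyubov onwards. In *Groups, Graphs and Random Walks*, Cambridge University Press, 2017.
- Juschenko, K. and de la Salle, M. Invariant means for the wobbling group. *Bull. Belg. Math. Soc. Simon Stevin* 22, 2015.
- Jylhä, H. and Rajala, T. $L^\infty$ estimates in optimal mass transportation. *J. Funct. Anal.* 270, 2016.
- Kaimanovich, V. and Vershik, A. Random walks on discrete groups: boundary and entropy. *Ann. Probab.* 11, 1983.
- Kumar, A., Levine, A., Goldstein, T., and Feizi, S. Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*, 2020.
- Malliavin, M.-P. and Malliavin, P. Integration on loop group III. Asymptotic Peter–Weyl orthogonality. *J. Funct. Anal.* 108, 1992.
- Matte Bon, N. Topological full groups of minimal subshifts with subgroups of intermediate growth. Preprint, 2014.
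- Pestov, V. An amenability-like property of finite energy path and loop groups. *C. R. Math.* 358, 2020.
- Pestov, V. Amenability of finite energy path and loop groups. Preprint, 2023.
- Serre, J.-P. Homologie singulière des espaces fibrés. *Ann. of Math.* 54, 1951.
- Spitzer, F. *Principles of Random Walk*, 2nd edition. Springer, 1976.
- Strassen, V. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.

## A Proof for Lemma 1

Parseval's identity gives $\sum_\xi p(\xi)=1$, and smoothness gives all moments. For each coordinate $j$,
$$\sum_\xi\xi_j|\widehat{R(g)}(\xi)|^2=-i\int\operatorname{tr}\big(R(g)^{-1}\partial_jR(g)\big)=0,$$
because $\mathfrak k=[\mathfrak k,\mathfrak k]$ acts by traceless matrices. Next,
$$\widehat{R(g^\tau c)f}(\xi)=\sum_\eta e^{i\langle\xi-\eta,\tau\rangle}\,\widehat{R(g)}(\xi-\eta)\,R(c)\hat f(\eta).$$
The terms are orthogonal as functions of $\tau$. Schur's lemma gives $\mathbb E|UR(c)z|^2=|U|^2|z|^2/m$ for every matrix $U$ and vector $z$. Averaging over $\tau$, $c$ and $g$ proves the formula. ∎

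## B Proof for Lemma 5

We join nearby local fillings by paths of bounded length and spread mass along these paths. This requires two auxiliary lemmas.

**Lemma 6.** *There is $L=L(k,K)$ such that every $f\in N_k$ is joined to $e$ by an $L$-Lipschitz path $[0,1]\to N_k$.*

*Proof.* We use the following theorem of Calder & Siegel (1980). For a closed connected Riemannian manifold with finite fundamental group and an integer $k$, there is $b_k<\infty$ such that any two homotopic continuous maps from a compact $k$-dimensional polyhedron into the manifold are joined by a homotopy whose tracks all have length at most $b_k$.

View $f$ as a map on $S^k=\Delta^k/\partial\Delta^k$, with base point $*$, and take such a homotopy from $e$ to $f$. Partition time so that consecutive maps are within $r_0$ of each other, and interpolate by shortest geodesics. This does not lengthen any track, and the lengths of the pieces depend continuously on $x\in S^k$.

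Reparametrizing each track proportionally to arclength now gives a continuous homotopy $H_t(x)$ that is $b_k$-Lipschitz in $t$. The path $t\mapsto H_t(\cdot)H_t(*)^{-1}$ lies in $N_k$, joins $e$ to $f$, and is $2b_k$-Lipschitz. ∎

For a finite set $I$, let $\Gamma_I$ be the metric graph with vertex set $I$ and a separate unit edge for each ordered pair $(i,j)$, including $i=j$. Define the compact set
$$\mathcal P_I=\big\{(\lambda,a)\in[0,1]^I\times[0,1]^I:\ \max_i\lambda_i=1,\ \ \lambda_i(1-a_i)=0\text{ for all }i\big\}.$$
On edge $(i,j)$, take the segment of length $\lambda_ia_j$ starting at $i$. Let $m_{\lambda,a}$ be normalized length measure on these segments. Their total length is at least one.

**Lemma 7.** *The map $(\lambda,a)\mapsto m_{\lambda,a}$ is uniformly continuous on $\mathcal P_I$ for $W_\infty$.*

*Proof.* By compactness, it suffices to prove continuity. Let $(\lambda^n,a^n)\to(\lambda,a)$, with corresponding measures $m_n$ and $m$. Clearly $m_n\to m$ weakly.

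Choose $i_0$ with $\lambda_{i_0}=1$. The support of $m$ contains the whole edge $(i_0,i)$ whenever $a_i=1$. Every segment of positive length starts at such a vertex $i$, so $\operatorname{supp}m$ is connected.

For large $n$, the inequality $\lambda_i^n>0$ forces $a_i^n=1$ and hence $a_i=1$. Thus every segment of $m_n$ starts in $\operatorname{supp}m$. Since the segment lengths converge, $\operatorname{supp}m_n$ eventually lies in any prescribed neighborhood of $\operatorname{supp}m$.

Fix $\varepsilon>0$, and write $A^\varepsilon$ for the closed $\varepsilon$-neighborhood of $A$. By compactness, there is $\beta>0$ such that every open $\varepsilon/4$-ball centered in $\operatorname{supp}m$ has $m$-mass at least $\beta$. Take $0<\delta<\min(\beta,\varepsilon/4)$. Weak convergence is convergence in the Prokhorov metric, so for large $n$,
$$\operatorname{supp}m_n\subseteq(\operatorname{supp}m)^\delta,\qquad m_n(A)\le m(A^\delta)+\delta\quad\text{for all closed }A.$$

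Let $A\subseteq\operatorname{supp}m_n$ be closed and nonempty. If $A^\varepsilon$ contains $\operatorname{supp}m$, then $m(A^\varepsilon)=1$. Otherwise, connectedness gives a point of $\operatorname{supp}m$ at distance exactly $\varepsilon/2$ from $A$. Its open $\varepsilon/4$-ball lies in $A^\varepsilon\setminus A^\delta$, so
$$m(A^\varepsilon)\ge m(A^\delta)+\beta\ge m_n(A).$$
Therefore $m_n(A)\le m(A^\varepsilon)$ for all closed $A$. By Strassen's theorem (1965), this condition yields a coupling within distance $\varepsilon$. ∎

We now prove Lemma 5. Choose $r>0$ so that $20C_0r<r_0$ and the tameness condition for $Y$ applies to sets of diameter $10r$. Let $\{y_i\}$ be a maximal $r$-separated subset of $Y$. Every ball of radius $5r$ contains at most $M$ of these points, for some fixed $M$.

Choose $f_i\in y_i$. On $U_i=\{y\in Y:\rho(y,y_i)<5r\}$, put $\ell_i=\ell_{f_i}$. If $U_i\cap U_j$ is nonempty, fix a point $y_{ij}$ in it, and define there
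$$n_{ij}(y)=\ell_i(y)^{-1}\ell_j(y)\in N_k .$$
This map is $2C_0$-Lipschitz, so its values are within $20C_0r<r_0$ of $n_{ij}(y_{ij})$. Hence
$$\zeta_{ij}(y)=\log\big(n_{ij}(y_{ij})^{-1}n_{ij}(y)\big)$$
is well defined and vanishes on $\partial\Delta^k$. Let $\gamma_{ij}$ be the path from $e$ to $n_{ij}(y_{ij})$ given by Lemma 6, and set
$$P_y^{ij}(t)=\ell_i(y)\,\gamma_{ij}(t)\,\exp\big(t\zeta_{ij}(y)\big),\qquad 0\le t\le1 .$$
This path joins $\ell_i(y)$ to $\ell_j(y)$ inside the coset $y$. By bi-invariance, it is $C_1$-Lipschitz in each of $y$ and $t$, with $C_1$ independent of $i$ and $j$.

Let $\lambda_i(y)$ and $a_i(y)$ be the truncations to $[0,1]$ of
$$2-\rho(y,y_i)/r\qquad\text{and}\qquad3-\rho(y,y_i)/r,$$
respectively. Take any index set $I$ with
$$\{i:\rho(y,y_i)<3r\}\subseteq I\subseteq\{i:\rho(y,y_i)<5r\}.$$
Some $y_i$ is within $r$ of $y$, and $\lambda_i(y)>0$ implies $a_i(y)=1$. Hence $(\lambda(y),a(y))\in\mathcal P_I$. The paths $P_y^{ij}$ combine into a $C_1$-Lipschitz map $P_y:\Gamma_I\to y$. Let $\mu_y$ be the image of $m_{\lambda(y),a(y)}$ under $P_y$. It does not depend on $I$, since the additional edges carry no mass.

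If $\rho(y,y')<r$, the set $I=\{i:\rho(y,y_i)<4r\}$ serves for both points, and
$$W_\infty(\mu_y,\mu_{y'})\le C_1W_\infty\big(m_{\lambda(y),a(y)},m_{\lambda(y'),a(y')}\big)+C_1\rho(y,y').$$
We have $|I|\le M$, and the functions $\lambda_i,a_i$ are $1/r$-Lipschitz. Lemma 7 therefore shows that $y\mapsto\mu_y$ is uniformly continuous.

Let $c(y)$ be the value of $\partial y$ at the first vertex of $\Delta^k$, and define
$$\nu_y=c(y)\,\mu_{c(y)^{-1}y}.$$
This measure is supported on a compact subset of $y$ and satisfies property 1. Since $c(y)$ is $1$-Lipschitz and the metrics are bi-invariant, it also satisfies property 2.

It remains to prove property 3. Let $A\subseteq\bigcup_y\operatorname{supp}\nu_y$ have diameter at most $r$. Its image in $Y$ also has diameter at most $r$. Given $\varepsilon>0$, tameness and property 2 split this image into a bounded number of pieces, on each of which the measures $\nu_y$ are within $\varepsilon$ of each other in $W_\infty$.

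The part of $A$ above one piece then lies within $\varepsilon$ of a single support. That support is contained in at most $M^2$ paths of length at most $C_1$, so it has an $\varepsilon$-net of bounded size. Thus $A$ is covered by sets of diameter at most $4\varepsilon$, whose number is bounded independently of $A$. ∎
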